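# A Square-Root Law for Worst Case Errors in Linear and Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**—On balls in variation norms, networks with $n$ units are known to improve on linear methods by a factor of $\sqrt n$ for particular units and domains. This is shown to be a general law. For every bounded set $G$ in a Hilbert space, combinations of $2n+1$ elements of $G$ approximate the unit ball in $G$-variation within $d_n(G)/\sqrt n$, where $d_n$ is the Kolmogorov width. Conversely, in $L_2$ with any input distribution, no family of pseudo-dimension $n$ has worst case error below $c\,d_{Cn}(G)/\sqrt n$. In $L_p$, the role of $d_n$ is taken by an $L_2$ width computed after a change of input distribution. For bounded units with polynomial covering numbers (for $p=\infty$, also with inputs and parameters exchanged), this determines the optimal exponent of approximation for every $1\le p\le\infty$. The exponent is optimal among networks with output weights $\exp(n^{o(1)})$ and among families of pseudo-dimension $n^{1+o(1)}$. Applications are given to Heaviside and ramp perceptrons and to multilayer units.

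**Index Terms**—Kolmogorov widths, linear and nonlinear approximation, pseudo-dimension, rates of approximation, variation norms.

## SUMMARY OF NOTATION

| Symbol | Meaning |
|---|---|
| $K_G$ | $\operatorname{conv}(G\cup-G)$ |
| $\delta(Y,\mathcal N)$ | Deviation of $Y$ from $\mathcal N$ |
| $\delta_n(G)$ | Deviation of $K_G$ from $\operatorname{span}_nG$ |
| $\sigma_n(G)$ | Deviation of $K_G$ from $\operatorname{conv}_n(G\cup-G)$ |
| $d_n(G)$ | Kolmogorov $n$-width of $G$ |
| $h_n(G)_p$ | Hilbertian $n$-width of $G$ in $L_p$ |
| $\operatorname{Pdim}$ | Pseudo-dimension |
| $P_E$ | Orthogonal projection onto $E$ |
| $c,C$ | Positive absolute constants, which may change from line to line |

## I. INTRODUCTION

A network adapts its basis functions to the function to be approximated, whereas a linear method fixes them in advance. Adaptation makes optimization harder, so one would like to know how much accuracy it buys, and how the answer depends on the units, the inputs, and the norm.

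Barron [1] gave the first comparison of this kind. Kůrková and Sanguineti [2] formulated the problem for an arbitrary set $G$ of basis functions, with the unit ball in $G$-variation as the set to be approximated. The linear worst case error on this ball is the Kolmogorov width $d_n(G)$. They bounded it from below and compared the result with the upper bound $O(n^{-1/2})$ of Maurey, Jones, and Barron [3], [4], [1]. The two errors were estimated separately, so the relationship between them remained undetermined.

Later work sharpened both estimates for special units. Makovoz [5] improved the upper bound using covering numbers. For Heaviside perceptrons and powers of the ramp function on a ball, Siegel and Xu [6] found both exponents in $L_2$, and these differ by $1/2$. Wu and Long [7] related the linear error on spheres to kernel eigenvalues. Sharp exponents in the supremum norm were obtained from the geometry of half-spaces by Matoušek [8] and Siegel [9]. For general $G$ in a Hilbert space, Li and Siegel [10] bounded both errors by entropy numbers of $K_G$, which had been studied by Carl, Kyrezi, and Pajor [11].

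In this paper, the two errors are compared directly. For every bounded $G\subset L_2(\mu)$, every $n\ge1$, and every family $\mathcal N$ of pseudo-dimension at most $n$, we prove
$$
\sigma_{2n+1}(G)\le \frac{d_n(G)}{\sqrt n},\qquad \delta(K_G,\mathcal N)\ge c\,\frac{d_{Cn}(G)}{\sqrt n} \tag{1}
$$
(Theorems 1 and 3). No smoothness of the units, regularity of $\mu$, or regular decay of the widths is assumed. The family $\mathcal N$ may consist of multilayer networks with unrestricted weights.

For $p\ne2$, the width in $L_p$ no longer plays this role. For example, Heaviside perceptrons on an interval have widths at least $1/2$ in the supremum norm, while the network error is $O(1/n)$. We show that the right quantity is an $L_2$ width $h_n(G)_p$, taken for the worst change of input distribution when $p>2$ and for the best one when $p<2$. Both inequalities in (1) extend to $2<p<\infty$ with only a change of constants (Theorems 2 and 3). For all $1\le p\le\infty$ we obtain
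$$
\text{exponent of the network error}=\tfrac12+\text{exponent of }h_n(G)_p \tag{2}
$$
(Theorem 4). Here the units are bounded and satisfy the covering conditions of Section II-C. The networks have either output weights $\exp(n^{o(1)})$ or pseudo-dimension $n^{1+o(1)}$.

For $p=2$ and bounded output weights, (2) can largely be assembled from the entropy estimates in [6], [10], [11]. The contributions of this paper are the inequalities for each $n$, free of logarithms, and the law in all $L_p$ norms.

Several ingredients are borrowed. Proposition 1 is a variant of Pukhov's inequality between Kolmogorov and Bernstein widths [12]. Lower bounds through pseudo-dimension go back to Maiorov and Ratsaby [13]. Our rounding step is Rothvoss' projection of a Gaussian vector [14], analyzed by the divergence formula of Meyer and Woodroofe [15]. Spectral descriptions of discrepancy [16] motivated the case $p=\infty$. The case $p<2$ uses Lewis' change of density [17] and a dyadic splitting in the manner of Milman and Pisier [18].

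Section II fixes the definitions. Section III contains the upper bounds and Section IV the lower bounds. Section V combines them, applies them to perceptron networks, and discusses the assumptions.

## II. PRELIMINARIES

### A. Deviation, Width, and Variation

For subsets $Y,\mathcal N$ of a real normed space, let
$$\delta(Y,\mathcal N)=\sup_{f\in Y}\inf_{g\in\mathcal N}\|f-g\|.$$
The *Kolmogorov width* $d_n(G)$ is the infimum of $\delta(G,V)$ over subspaces $V$ of dimension at most $n$. The unit ball in *$G$-variation* is the closure of $K_G$. Closure does not change deviations, so we work with $K_G$. Note that $d_n(K_G)=d_n(G)$.

The sets $\operatorname{span}_n$ and $\operatorname{conv}_n$ consist of linear and convex combinations of at most $n$ elements. Thus $\delta_n(G)\le\sigma_n(G)$. The *exponent* of a bounded nonnegative sequence is
$$\operatorname{rate}(a_n)=\sup\{b\ge0:a_n=O(n^{-b})\}.$$

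### B. Widths After a Change of Input Distribution

Let $(\Omega,\mu)$ be a probability space. All functions are measurable. For $p<\infty$, $\|\cdot\|_p$ is the norm of $L_p(\mu)$, while $\|\cdot\|_\infty$ is the supremum over all of $\Omega$. A subscript $p$ on a deviation or width specifies the norm, and $d_n(G;\nu)$ is the width in $L_2(\nu)$. The Euclidean norm is denoted by $|\cdot|$.

Define sets of measures $\mathcal M_p$ as follows.

- For $1\le p<2$: all $\omega^{-1}\mu$ with $\inf\omega>0$ and $\|\omega\|_{p/(2-p)}\le1$.
- For $p=2$: only $\mu$.
- For $2<p<\infty$: all $\omega\mu$ with $\omega\ge0$ and $\|\omega\|_{p/(p-2)}\le1$.
- For $p=\infty$: all finitely supported probability measures on $\Omega$.

For $p\ge2$, the set $\mathcal M_p$ is convex, its elements have mass at most one, and
$$\|f\|_p=\sup_{\nu\in\mathcal M_p}\|f\|_{L_2(\nu)}. \tag{3}$$
For $p<2$, Hölder's inequality gives $\|f\|_p\le\|f\|_{L_2(\nu)}$ for all $\nu\in\mathcal M_p$. The *Hilbertian width* is
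$$
h_n(G)_p=\sup_{\nu\in\mathcal M_p}d_n(G;\nu)\quad(p\ge2),\qquad 
h_n(G)_p=\inf_{\nu\in\mathcal M_p}d_n(G;\nu)\quad(p<2).
$$
Hence $h_n(G)_p\le d_n(G)_p$ for $p\ge2$, and the reverse inequality holds for $p\le2$.

### C. Complexity of Units and of Networks

The *pseudo-dimension* of $\mathcal N$ is the largest number of pairs $(x_i,t_i)\in\Omega\times\mathbb R$ for which the inequalities $g(x_i)\ge t_i$, $g\in\mathcal N$, realize all patterns of truth values. We use the following facts [19].

- If $\operatorname{Pdim}\mathcal N\le P$, then any $N\ge P\ge 1$ pairs admit at most $(eN/P)^P$ patterns (Sauer's lemma).
- An $n$-dimensional space has pseudo-dimension $n$, and a set of $M$ functions has pseudo-dimension at most $\log_2M$.

A fixed feedforward architecture of Heaviside or ramp perceptrons, with a linear output, $W\ge2$ parameters, and $L$ layers, has pseudo-dimension at most $CWL\log W$ [20].

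For a set $G$ of functions with values in $[-1,1]$, consider two conditions with constants $A\ge3$ and $v\ge1$.

**(C)** For every probability measure $\nu$ on $\Omega$ and $0<\eta\le1$, the set $G$ contains an $\eta$-net in $L_2(\nu)$ with at most $(A/\eta)^v$ elements.

**(C\*)** For all $g_1,\dots,g_k\in G$ and $0<\eta\le1$, the set $\Omega$ contains an $\eta$-net with at most $(A/\eta)^v$ elements for the distance $\big(k^{-1}\sum_i(g_i(x)-g_i(x'))^2\big)^{1/2}$.

Bounded families of finite pseudo-dimension have such nets [19, Ch. 18]. Consequently, both conditions hold for perceptrons with any monotone sigmoidal activation. They also hold for every bounded unit computed by a fixed number of arithmetic operations, exponentials, and comparisons [19, Ch. 8], such as Gaussian radial units. The inner parameters need not be bounded.

## III. UPPER BOUNDS ON DEVIATIONS OF BALLS IN $G$-VARIATION

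### A. Hilbert Spaces

The first theorem gives a bound of Maurey–Jones–Barron type when $n=0$, and reduces to Carathéodory's theorem when $d_n(G)=0$.

**Theorem 1:** Let $G$ be a bounded subset of a Hilbert space. For all integers $n,m\ge0$,
$$\sigma_{n+m+1}(G)\le\frac{d_n(G)}{\sqrt{m+1/2}}.$$

*Proof:* Let $f$ lie in a $j$-dimensional simplex $\Delta$ with vertices $g_0,\dots,g_j\in G\cup-G$, where $j>n$. Let $U$ be the direction space of $\Delta$. Let $\ell_i$ be the barycentric coordinates and $z_i\in U$ their gradients. Then $x=\sum_i\langle x,z_i\rangle g_i$ for $x\in U$.

Take a subspace $V$ of dimension at most $n$, put $Q=I-P_V$, and let $e_1,\dots,e_j$ be an orthonormal basis of $U$. Then
$$
j-n\le\sum_l\langle Qe_l,e_l\rangle=\sum_i\langle Qg_i,z_i\rangle\le\delta(G,V)\sum_i\|z_i\|.
$$
The distance from $f$ to the affine hull of the $i$th facet is $\ell_i(f)/\|z_i\|$. Since $\sum_i\ell_i(f)=1$, the least of these distances, $r$, satisfies
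$$r\le\frac1{\sum_i\|z_i\|}\le\frac{d_n(G)}{j-n}.$$
The ball of radius $r$ about $f$ in the affine hull of $\Delta$ is contained in $\Delta$. Hence the orthogonal projection of $f$ onto the nearest of these affine hulls lies in the facet itself.

Every $f\in K_G$ lies in a simplex with vertices in $G\cup-G$. Project repeatedly until the dimension is at most $n+m$. Each displacement is orthogonal to the facet within which all later displacements occur. The squared total error is therefore at most
$$d_n(G)^2\sum_{i>m}i^{-2}\le \frac{d_n(G)^2}{m+1/2}.\qquad\blacksquare$$

### B. Two Lemmas on Rounding

The first lemma finds one system of linear constraints that serves all measures in $\mathcal M_p$ at once.

**Lemma 1:** Let $2\le p\le\infty$ and let $G$ be bounded in $\|\cdot\|_p$. Let $g_1,\dots,g_k\in G\cup-G$, $a\in\mathbb R^k$, and $u(x)=(a_ig_i(x))_{i\le k}$. For every $n\ge1$, there is a subspace $E\subset\mathbb R^k$ of codimension at most $2n$ such that
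$$\big\||P_Eu|\big\|_p\le\sqrt2\,|a|\,h_n(G)_p.$$

*Proof:* Let $\mathcal C$ be the compact convex set of symmetric matrices with $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le n$. Fix $\nu\in\mathcal M_p$ and a subspace $V\subset L_2(\nu)$ of dimension at most $n$.

The projection $\Sigma$ onto the kernel of $t\mapsto P_V(t\cdot u)$ belongs to $\mathcal C$. On this kernel, $t\cdot u=t\cdot r$, where $r_i=u_i-P_Vu_i$. Summing over an orthonormal basis of the kernel gives
$$\int u^T\Sigma u\,d\nu\le\sum_i\|r_i\|_{L_2(\nu)}^2.$$
Taking the infimum over $V$, we obtain $\min_{\Sigma\in\mathcal C}\int u^T\Sigma u\,d\nu\le|a|^2h_n(G)_p^2$.

The matrices $\int uu^Td\nu$, $\nu\in\mathcal M_p$, form a bounded convex set. By the minimax theorem, a single $\Sigma\in\mathcal C$ satisfies this bound for all $\nu$. Let $E$ be spanned by its eigenvectors with eigenvalues at least $1/2$. Then $\operatorname{codim}E\le2n$ and $P_E\preceq2\Sigma$. Now apply (3). ∎

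**Lemma 2:** Let $u:\Omega\to\mathbb R^k$, and let $E\subset\mathbb R^k$ have codimension at most $k/4$. Fix either $1\le p<\infty$ or points $x_1,\dots,x_N$. There is $y\in E\cap[-1,1]^k$, with at least $k/8$ coordinates equal to $-1$, such that, respectively,
$$
\|y\cdot u\|_p\le C\sqrt p\,\big\||P_Eu|\big\|_p
\qquad\text{or}\qquad
\max_l|y\cdot u(x_l)|\le C\sqrt{\log 2N}\,\max_l|P_Eu(x_l)|.
$$

*Proof:* Let $\xi$ be a standard Gaussian vector in $E$, and let $y(\xi)$ be the point of the polytope $E\cap[-1,1]^k$ nearest to $4\xi$. This map is odd, $4$-Lipschitz, and piecewise affine.

For almost every $\xi$, its divergence is four times the dimension of the smallest face containing $y$. That dimension is at least $\dim E-T$, where $T$ counts the coordinates of $y$ equal to $\pm1$. Gaussian integration by parts gives
$$4(\dim E-\mathbb ET)\le\mathbb E(y\cdot\xi)\le\sqrt k\,\mathbb E|\xi|\le k.$$
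Thus $\mathbb ET\ge k/2$. By symmetry, the expected number of coordinates equal to $-1$ is at least $k/4$. This number is therefore at least $k/8$ with probability at least $1/7$.

For each $x$, the function $y\cdot u(x)=y\cdot P_Eu(x)$ is odd and $4|P_Eu(x)|$-Lipschitz in $\xi$. Gaussian concentration [21, Theorem 5.5] yields
$$\mathbb E\exp(s\,y\cdot u(x))\le\exp(8s^2|P_Eu(x)|^2),\qquad s\in\mathbb R.$$
The moment and maximal inequalities for sub-Gaussian variables, with Fubini's theorem, give both asserted bounds in expectation. After multiplying the constant by $8$, the required bound fails with probability at most $1/8<1/7$. ∎

### C. $L_p$ Norms and the Supremum Norm

**Theorem 2:** Let $n\ge1$.

i) If $2\le p<\infty$ and $G$ is bounded in $L_p(\mu)$, then
$$\sigma_{24n}(G)_p\le C\sqrt p\;\frac{h_n(G)_p}{\sqrt n}.$$

ii) If $G$ satisfies (C\*), then, for every $h\in(0,1]$ with $h\ge h_n(G)_\infty$,
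$$\sigma_{24n}(G)_\infty\le C\,h\sqrt{\frac{v\log(An/h)}n}.$$

iii) If $1\le p<2$ and $G$ is uniformly bounded, then $\sigma_{2n+1}(G)_p\le h_n(G)_p/\sqrt n$.

*Proof:* Let $f=\sum_{i=1}^ma_ig_i$ be a convex combination of $m>24n$ elements of $G\cup-G$, with $0<a_1\le\dots\le a_m$. Put $k=\lceil m/2\rceil$ and $a=(a_1,\dots,a_k)$. Then $a_k\le2/m$, so $|a|\le2/\sqrt m$.

Intersect the subspace from Lemma 1 with $a^\perp$. The resulting subspace $E$ has codimension at most $2n+1\le k/4$, and
$$\big\||P_Eu|\big\|_p\le C\,h_n(G)_p/\sqrt m.$$
Take $y$ from Lemma 2 and replace $a_i$ by $a_i(1+y_i)$ for $i\le k$. This gives a convex combination with at most $15m/16$ terms, which differs from $f$ by $y\cdot u$.

i) The change has norm at most $C\sqrt p\,h_n(G)_p/\sqrt m$. Repeat until at most $24n$ terms remain. The values of $m$ decrease geometrically, so the changes sum to the stated bound.

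ii) Apply Lemma 2 on a net from (C\*) with $\eta=h/\sqrt m$. Moving from $x$ to a nearest point of the net changes $y\cdot u(x)$ by at most $(2/m)k\eta\le2\eta$. Hence
$$\|y\cdot u\|_\infty\le Ch\sqrt{v\log(Am/h)/m}.$$
Sum as in i).

iii) Apply Theorem 1 in $L_2(\nu)$ for each $\nu\in\mathcal M_p$. ∎

## IV. LOWER BOUNDS ON DEVIATIONS OF BALLS IN $G$-VARIATION

### A. Euclidean Balls Contained in $K_G$

**Proposition 1:** Let $G$ be bounded in a Hilbert space, $k\ge1$, and $0<\varepsilon<d_{2k-1}(G)$. There is a set $F\subset G$ of $2k$ elements such that

i) the Gram matrix of $F$ has at least $k$ eigenvalues not smaller than $\varepsilon^2/2$;

ii) $K_F$ contains the ball of radius $\varepsilon/(2\sqrt k)$ of some $k$-dimensional subspace.

*Proof:* Fix $\varepsilon<\varepsilon'<d_{2k-1}(G)$. Choose $g_1,\dots,g_{2k}\in G$ spanning a parallelepiped whose volume exceeds $\varepsilon/\varepsilon'$ times the supremum of such volumes. Each $g_i$ is at distance at least $\varepsilon$ from the span of the others. Otherwise, replacing it by an element at distance greater than $\varepsilon'$ would exceed the supremum.

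The Gram matrix $\Gamma$ therefore satisfies $(\Gamma^{-1})_{ii}\le\varepsilon^{-2}$, so $\operatorname{tr}\Gamma^{-1}\le2k/\varepsilon^2$. This gives i). For $t$ in the span of $k$ corresponding eigenvectors,
$$\Big\|\sum t_ig_i\Big\|\ge\frac{\varepsilon|t|}{\sqrt2}\ge\frac{\varepsilon}{2\sqrt k}\sum|t_i|,$$
which gives ii). ∎

This also reduces the estimation of widths to that of eigenvalues. Let $\tau_n(G)$ be the supremum, over finite lists $g_1,\dots,g_m\in G$, of
$$\inf_{\dim V\le n}\frac1m\sum_i\operatorname{dist}(g_i,V)^2.$$
This infimum is the sum of all but the $n$ largest eigenvalues of $\Gamma/m$. Proposition 1 i) with $k=2n$ gives
$$\tau_n(G)\le d_n(G)^2,\qquad d_{4n-1}(G)^2\le8\tau_n(G). \tag{4}$$

### B. Families of Small Pseudo-Dimension

The next lemma requires no bound on the values of the approximating functions.

**Lemma 3:** There is an absolute constant $c_0>0$ with the following property. Let $k\le m\le2k$, let $e:\Omega\to\mathbb R^k$, and let $S\ge|e|$ be a real function. Let $\pi$ be a probability measure on $\{S>0\}$ with
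$$\int ee^TS^{-2}\,d\pi=I/m.$$
If $\operatorname{Pdim}\mathcal N\le P$ and $1\le P\le c_0k$, then there is $t\in\mathbb R^k$ with $|t|\le1$ such that
$$\int|t\cdot e-g|\,S^{-1}d\pi\ge c_0/\sqrt k\qquad\text{for all }g\in\mathcal N.$$

*Proof:* Put $w=e/S$, $\mathcal N'=2\sqrt k\,\mathcal N$, and $\gamma=2^{-51}$. Suppose that the conclusion fails and that $2c_0\le\gamma/512$. Then every $\xi$ with $|\xi|\le2\sqrt k$ admits $g_\xi\in\mathcal N'$ with
$$\int|\xi\cdot w-g_\xi/S|\,d\pi<\gamma/512.$$
By compactness, finitely many functions suffice, so $g_\xi$ can be chosen measurably. Let $\xi$ be standard Gaussian. Independently, draw $l=\lfloor k/8\rfloor$ independent points $x_i$ from $\pi$, and put $w_i=w(x_i)$.

Call $i$ *free* if the squared distance of $w_i$ from the span of $w_1,\dots,w_{i-1}$ is at least $1/8$. This squared distance is at most $1$ and has expectation at least $(k-l)/m\ge7/16$. So each index is free with probability at least $1/4$. Consequently, at least $l/8$ indices are free with probability at least $1/7$.

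For $|\xi|\le2\sqrt k$, call $i$ *matched* if
$$|\xi\cdot w_i|\le64\qquad\text{and}\qquad|\xi\cdot w_i-g_\xi(x_i)/S(x_i)|\le\gamma.$$
For fixed $\xi$, Markov's inequality shows that an index is unmatched with probability at most $4/64^2+1/512<1/256$. So more than $l/16$ indices are unmatched with probability at most $1/16$.

Let $\mathcal E$ be the event that $|\xi|\le2\sqrt k$ and at least $l/16$ indices are both free and matched. We have shown that
$$\mathbb P(\mathcal E)\ge\tfrac34\big(\tfrac17-\tfrac1{16}\big)>\tfrac1{20}. \tag{5}$$

Now fix the points $x_i$. Let $Z=\gamma\mathbb Z\cap[-65,65]$. For $g\in\mathcal N'$, let $z_i$ be the largest element of $Z$ not exceeding $g(x_i)/S(x_i)$, or $-65$ if there is none. The vector $z$ is determined by the pattern of $g$ on the pairs $(x_i,\zeta S(x_i))$, $\zeta\in Z$. By Sauer's lemma, at most $2^l$ vectors $z$ occur if $c_0$ is small enough.

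On $\mathcal E$, one of these vectors satisfies $|\xi\cdot w_i-z_i|\le2\gamma$ on at least $l/16$ free indices. For a free index, $\xi\cdot w_i$ has conditional variance at least $1/8$ given its predecessors. It thus falls in a prescribed interval of length $4\gamma$ with conditional probability at most $5\gamma$. A union bound over vectors and index sets gives
$$\mathbb P(\mathcal E)\le4^l(5\gamma)^{l/16}\le2^{-l}.$$
Since $k\ge1/c_0$, this contradicts (5) for small $c_0$. ∎

**Theorem 3:** Let $2\le p\le\infty$ and let $G$ be bounded in $\|\cdot\|_p$. If $\operatorname{Pdim}\mathcal N\le P$, where $P$ is a positive integer, then
$$\delta(K_G,\mathcal N)_p\ge c\,\frac{h_{CP}(G)_p}{\sqrt P}.$$
More precisely, for every $\nu\in\mathcal M_p$, the deviation in $L_2(\nu)$ is at least $c\,d_{CP}(G;\nu)/\sqrt P$.

*Proof:* Put $k=\lceil P/c_0\rceil$ and take $0<\varepsilon<d_{2k-1}(G;\nu)$. Proposition 1 gives functions $e_1,\dots,e_k$, orthonormal in $L_2(\nu)$, such that $\rho\,t\cdot e\in K_G$ for $|t|\le1$, where $\rho=\varepsilon/(2\sqrt k)$.

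Apply Lemma 3 to $\mathcal N/\rho$ with $S=|e|$, $\pi=S^2\nu/k$, and $m=k$. By the Cauchy–Schwarz inequality, $\int|f|S^{-1}d\pi\le\|f\|_{L_2(\nu)}/\sqrt k$. So some $\rho\,t\cdot e$ is at distance at least $c_0\rho$ from $\mathcal N$ in $L_2(\nu)$. The first assertion follows from (3). ∎

Any bounded, convex, centrally symmetric set can serve as $G$. Thus, in $L_2$, no such set gives a family of pseudo-dimension $P$ an advantage of order greater than $\sqrt P$ over subspaces of dimension $CP$.

When subsets of $G$ are taken into account, the bounds match with no assumption on complexity.

**Corollary 1:** Let $2\le p<\infty$, let $G$ be bounded in $L_p(\mu)$, and put $\delta_n^*=\sup_{F\subset G}\delta_n(F)_p$. For all $n\ge1$,
$$\delta_n^*\ge c\,\frac{h_{Cn}(G)_p}{\sqrt n},\qquad \delta^*_{24n}\le C\sqrt p\,\frac{h_n(G)_p}{\sqrt n}.$$

*Proof:* The second bound follows from Theorem 2 i). For the first, take $F$ from Proposition 1 in $L_2(\nu)$, with $k$ a large constant multiple of $n$. On $P=\lfloor c_0k\rfloor$ pairs, $\operatorname{span}_nF$ realizes at most $(2ek/n)^n(eP/n)^n<2^P$ patterns. Its pseudo-dimension is therefore less than $P$, and the proof of Theorem 3 applies to $K_F$. ∎

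### C. The Case $1\le p<2$

Here the measure has to be constructed from the assumption that approximation is possible.

**Proposition 2:** Let $1\le p<2$, let $G$ satisfy (C), and let $b>1/2$. Suppose that for all large $P$ there is a family of pseudo-dimension at most $P$ from which $K_G$ deviates by $O(P^{-b})$ in $L_p$. Then $\operatorname{rate}(h_n(G)_p)\ge b-1/2$.

*Proof:* Fix a large $n$ and $g_1,\dots,g_N\in G$. Put $u=N^{-1/2}(g_1,\dots,g_N)$ and $Tt=t\cdot u$. The operator $T:\mathbb R^N\to L_p$ maps the Euclidean unit ball into $K_G$. The constants implied below do not depend on $n$, $N$, or the $g_i$.

Let $D\subset(\ker T)^\perp$ have dimension $m>n$. By Lewis' theorem [17], $T(D)$ has a basis $e_1,\dots,e_m$ such that, with $S=(\sum e_j^2)^{1/2}$,
$$\|S\|_p=1,\qquad\int_{S>0}e_ie_jS^{p-2}d\mu=\delta_{ij}/m.$$
Orthogonal changes of this basis preserve both properties. By the singular value decomposition, we may assume that $Tt_j=s_je_j$ for an orthonormal basis $(t_j)$ of $D$, with $s_1\ge\dots\ge s_m>0$.

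Put $k=\lceil m/2\rceil$. Then $s_k\sum_{j\le k}\theta_je_j\in K_G$ for $|\theta|\le1$. Apply Lemma 3 to $e_1,\dots,e_k$, with $\pi=S^p\mu$ and $P=\lfloor c_0k\rfloor$. Since $\int|f|S^{-1}d\pi\le\|f\|_p$, the hypothesis gives $s_k=O(k^{1/2-b})$. For $D'=\operatorname{span}\{t_j:j>k\}$ we have $|P_{D'}u|\le s_kS$. Hence
$$\big\||P_{D'}u|\big\|_p=O(m^{1/2-b}).$$

Start from $D=(\ker T)^\perp$, and repeatedly replace $D$ by the orthogonal complement of $D'$ in $D$, until $\dim D\le n$. Summing the geometric series shows that $R=|u-P_Du|$ satisfies $\|R\|_p=O(n^{1/2-b})$. Moreover,
$$R^2=\frac1N\sum_i(g_i-f_i)^2\qquad\text{with all }f_i\in T(D).$$

Put $\omega=(R/\|R\|_p)^{2-p}$, or $\omega=1$ if $\|R\|_p=0$. Then $\|\omega\|_{p/(2-p)}=1$ and $\int R^2/\omega\,d\mu=\|R\|_p^2$, with $0/0=0$. At least half of the $g_i$ therefore satisfy
$$\int(g_i-f_i)^2/\omega\,d\mu=O(n^{1-2b}).$$

Repeat the construction on the remaining functions. After $L\le1+\log_2N$ rounds none remains. Let $\omega_1,\dots,\omega_L$ be the weights obtained, and put
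$$\bar\omega=\frac{1+\omega_1+\dots+\omega_L}{L+1},\qquad\nu=\bar\omega^{-1}\mu\in\mathcal M_p.$$
In $L_2(\nu)$, all $g_i$ are within $O(\sqrt L\,n^{1/2-b})$ of the sum of the $L$ subspaces.

Finally, take the $g_i$ to be an $n^{-b}$-net of $G$ in $L_2(\mu)$. By (C), $L=O(\log n)$. Since $\nu\le(L+1)\mu$, we obtain $h_{Ln}(G)_p=O(\sqrt{\log n}\;n^{1/2-b})$. ∎

## V. COMPARISON OF RATES OF LINEAR AND NETWORK APPROXIMATION

### A. The Square-Root Law

**Theorem 4:** Let $1\le p\le\infty$ and let $G$ satisfy (C). If $p=\infty$, assume also (C\*). Let $(\mathcal N_n)$ be a sequence of families such that either

a) $\operatorname{Pdim}\mathcal N_n\le n^{1+o(1)}$; or

b) $\mathcal N_n$ consists of sums $\sum_{i\le n}a_ig_i$ with $g_i\in G$ and $\sum|a_i|\le M_n$, where $1\le M_n\le\exp(n^{o(1)})$.

If $\delta(K_G,\mathcal N_n)_p=O(n^{-b})$, then $b\le\frac12+\operatorname{rate}(h_n(G)_p)$. If $\mathcal N_n\supset\operatorname{conv}_n(G\cup-G)$ for all $n$, then
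$$\operatorname{rate}\big(\delta(K_G,\mathcal N_n)_p\big)=\tfrac12+\operatorname{rate}\big(h_n(G)_p\big).$$

*Proof:* Theorem 2 gives $\operatorname{rate}(\sigma_n(G)_p)\ge\frac12+\operatorname{rate}(h_n(G)_p)$. It remains to prove the first assertion, where we may assume $b>1/2$. Fix $\nu\in\mathcal M_p$ if $p\ge2$, and put $\nu=\mu$ otherwise.

In case b), replace each $g_i$ by an element of an $(n^{-b}/M_n)$-net in $L_2(\nu)$, and round each $a_i$ to a multiple of $n^{-b-1}$. This changes the sum by at most $2n^{-b}$ in $L_2(\nu)$. The resulting family has at most $\exp(n^{1+o(1)})$ elements, uniformly in $\nu$.

Fix $1/2<b'<b$. In both cases, for every large $P$ we have a family of pseudo-dimension at most $P$ with error $O(P^{-b'})$. For $p\ge2$, this error is measured in $L_2(\nu)$, uniformly in $\nu$, and Theorem 3 gives $h_{CP}(G)_p=O(P^{1/2-b'})$. For $p<2$, it is measured in $L_p$, and Proposition 2 applies. Let $b'\to b$. ∎

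For $p=\infty$, the lower bound used only mean-square errors. Under (C) and (C\*), uniform approximation therefore has the same exponent as mean-square approximation with the worst input distribution, chosen for each $n$.

We can now compare networks with linear methods in the same norm.

**Corollary 2:** Let $1<p<\infty$ and let $G$ satisfy (C). Put $\alpha=\operatorname{rate}(d_n(G)_p)$ and $\beta=\operatorname{rate}(\sigma_n(G)_p)$. Then
$$\alpha+\min\{\tfrac12,1-\tfrac1p\}\le\beta\le\alpha+\max\{\tfrac12,1-\tfrac1p\}.$$

*Proof:* The two bounds involving $1/2$ follow from Theorem 4 and the inequalities between $h_n$ and $d_n$.

Let $p<2$. In the proof of Theorem 2, approximate each $g_i$ by a nearest element $f_i$ of a subspace $V$ of dimension at most $n$, and take $E=\{y\in a^\perp:\sum y_ia_if_i=0\}$. Then
$$|P_Eu|\le\Big(\sum_i|a_i(g_i-f_i)|^p\Big)^{1/p}.$$
So one step costs at most $Cm^{1/p-1}\delta(G,V)_p$. Summation gives $\beta\ge\alpha+1-1/p$.

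Let $p>2$ and $\kappa=1/2-1/p$. By Theorem 4, it suffices to show that $h_n(G)_p=O(n^{-s})$ with $s>\kappa$ implies $\alpha\ge s-\kappa$. For $u=(g_1,\dots,g_N)$, let $E_j$ be given by Lemma 1 with index $2^jn$. Put $w^j=(P_{E_j}-P_{E_{j+1}})u$, so that $P_{E_0}u=\sum_{j\ge0}w^j$ in $L_p$.

The values of $w^j$ lie in a subspace of dimension at most $r_j=6\cdot2^jn$. If $\Pi_j$ is the projection onto it, then $|w_i^j|^2\le(\Pi_j)_{ii}|w^j|^2$. Let $J$ consist of the indices with $(\Pi_j)_{ii}\le4(j+1)^2r_j/N$ for all $j$. Counting traces gives $\operatorname{card}J\ge N/2$, and
$$\Big(\frac1N\sum_{i\in J}\|w_i^j\|_p^p\Big)^{1/p}\le\frac{(4(j+1)^2r_j)^\kappa}{\sqrt N}\big\||w^j|\big\|_p=O\big((j+1)(2^jn)^{\kappa-s}\big).$$
The coordinates of $u-P_{E_0}u$ span a space of dimension at most $2n$. By summation and Markov's inequality, a quarter of the $g_i$ are within $O(n^{\kappa-s})$ of this space. By (C), $G$ has an $n^{-s}$-net in $L_p$ of polynomial size. Repeating the construction $O(\log n)$ times exhausts this net, and proves $\alpha\ge s-\kappa$. ∎

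### B. Perceptron Networks

Theorems 1 and 3, with the pseudo-dimension bound in Section II-C, give the following comparison. It allows unrestricted weights and any input distribution, and its constants do not depend on $d$.

**Corollary 3:** Let $\mu$ be a Borel probability measure on $\mathbb R^d$. Let $G$ be a set of Heaviside perceptrons, or of ramp perceptrons, bounded in $L_2(\mu)$. With $N=n(d+2)$ the number of free parameters,
$$c\,\frac{d_{\lceil CN\log N\rceil}(G)_2}{\sqrt{N\log N}}\le\delta_n(G)_2\le\sqrt{\frac2n}\;d_{\lfloor(n-1)/2\rfloor}(G)_2.$$

Multilayer units can be treated without reference to the dimension of their parameter spaces. Fix $d\ge2$, $R\ge1$, and $s\in\{0,1\}$. Let $G_s$ consist of all $g:[0,1]^d\to[-1,1]$ that are polynomials of degree at most $s$ on each relatively open face of some arrangement of $R$ hyperplanes. For $s=1$, require also that $g$ be $1$-Lipschitz. For suitable $R$, these sets contain the normalized outputs of any fixed multilayer architecture of Heaviside ($s=0$) or ramp ($s=1$) perceptrons.

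**Corollary 4:** For $2\le p<\infty$ and every Borel probability measure on $[0,1]^d$,
$$\sigma_n(G_s)_p\le C_{d,R}\sqrt p\;n^{-\frac12-\frac{2s+1}{2d}}.$$
In the supremum norm, the bound holds with $\sqrt{\log(n+1)}$ in place of $\sqrt p$. For Lebesgue measure and all $2\le p\le\infty$, the exponent is optimal among the families in Theorem 4.

*Proof:* Conditions (C) and (C\*) hold by Section II-C. Take $g_1,\dots,g_m\in G_s$ and a positive integer $r$. Give weight $1/(2Rm)$ to each of their hyperplanes, and weight $1/(2dr)$ to each hyperplane $x_j=i/r$, where $1\le i\le r$ and $1\le j\le d$.

The cutting lemma [22] covers the cube by $O_d(r^d)$ simplices, the interior of each being met by hyperplanes of total weight at most $1/r$. Each interior meets at most $2d$ grid hyperplanes, so each simplex meets the cube in a set of diameter $O_d(1/r)$. Assign each point to one simplex, and subdivide according to its relatively open faces. Let $V$ consist of the piecewise polynomials of degree at most $s$ on this partition.

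On each piece, all but a fraction $2R/r$ of the $g_i$ are polynomials of degree at most $s$. The others are within $O_d(r^{-s})$ of constants. Thus, for every probability measure $\nu$, the average squared distance of the $g_i$ from $V$ in $L_2(\nu)$ is $O_{d,R}(r^{-2s-1})$. By (4),
$$h_n(G_s)_p=O_{d,R}\big(n^{-(2s+1)/(2d)}\big)\qquad(2\le p\le\infty),$$
and Theorem 2 gives the upper bounds.

For single perceptrons on a ball with Lebesgue measure, the $L_2$ width is at least of the order of $n^{-(2s+1)/(2d)}$ [6]. Restricting to the ball inscribed in the cube and applying Theorem 4 proves optimality for $p=2$, and hence for larger $p$. ∎

### C. Role of the Assumptions

Condition (C) cannot be omitted from Theorem 4. If $G$ consists of all $1$-Lipschitz maps $[0,1]\to[-1,1]$, then $\sigma_1(G)=0$, although its widths decay only polynomially.

Nor can (C\*) be omitted for $p=\infty$. On $\Omega=\{-1,1\}^{\mathbb N}$, the set $G=\{x_k/k:k\ge1\}$ satisfies (C) and has $h_n(G)_\infty\le1/n$. The average of its first $2n$ elements shows that $\delta_n(G)_\infty\ge1/(4n)$.

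In Corollary 1, $\delta_n^*$ cannot be replaced by $\delta_n(G)$, even for sets of polynomial size. Let $b=\lfloor\log_2n\rfloor$ and split $\mathbb R^{nb}$ into $n$ blocks of dimension $b$. Let $G$ consist of the coordinate vectors and a $1/2$-net, of size at most $5^b$, of the unit sphere of each block. Then $d_m(G)^2\ge1/2$ for $m\le nb/2$ [2, Proposition 8].

The blocks of any $f\in K_G$ satisfy $\sum|f_j|\le1$, and each term can halve the error in one block. Using $k+\lceil\log_2(1+n|f_j|)\rceil$ terms in block $j$ gives $\delta_{(k+2)n}(G)\le2^{-k}/\sqrt n$. For $k$ large and $n\to\infty$, this contradicts any bound $\delta_m(G)\ge c\,d_{Cm}(G)/\sqrt m$.

One case is not settled here. For logistic and Gaussian units, the general pseudo-dimension bounds in [19] are superlinear powers of $n$. Theorem 4 covers these units under the restriction b), and we do not know whether larger output weights can improve the exponent for some input distribution.

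## REFERENCES

[1] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.

[2] V. Kůrková and M. Sanguineti, "Comparison of worst case errors in linear and neural network approximation," *IEEE Trans. Inform. Theory*, vol. 48, pp. 264–275, 2002.

[3] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," in *Séminaire d'Analyse Fonctionnelle 1980–81*, École Polytechnique, 1981.

[4] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, vol. 20, pp. 608–613, 1992.

[5] Y. Makovoz, "Random approximants and neural networks," *J. Approx. Theory*, vol. 85, pp. 98–109, 1996.

[6] J. W. Siegel and J. Xu, "Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks," *Found. Comput. Math.*, vol. 24, pp. 481–537, 2024.

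[7] L. Wu and J. Long, "A spectral-based analysis of the separation between two-layer neural networks and linear methods," *J. Mach. Learn. Res.*, vol. 23, 2022.

[8] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, pp. 55–73, 1996.

[9] J. W. Siegel, "Optimal approximation of zonoids and uniform approximation by shallow neural networks," arXiv:2307.15285.

[10] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," arXiv:2304.13332.

[11] B. Carl, I. Kyrezi, and A. Pajor, "Metric entropy of convex hulls in Banach spaces," *J. London Math. Soc.*, vol. 60, pp. 871–896, 1999.

[12] S. V. Pukhov, "Inequalities between the Kolmogorov and the Bernstein diameters in a Hilbert space," *Math. Notes*, vol. 25, pp. 320–326, 1979.

[13] V. Maiorov and J. Ratsaby, "On the degree of approximation by manifolds of finite pseudo-dimension," *Constr. Approx.*, vol. 15, pp. 291–300, 1999.

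[14] T. Rothvoss, "Constructive discrepancy minimization for convex sets," *SIAM J. Comput.*, vol. 46, pp. 224–234, 2017.

[15] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, pp. 1083–1104, 2000.

[16] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, no. 3, pp. 751–780, 2020.

[17] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, pp. 207–212, 1978.

[18] V. D. Milman and G. Pisier, "Gaussian processes and mixed volumes," *Ann. Probab.*, vol. 15, pp. 292–304, 1987.

[19] M. Anthony and P. L. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge, U.K.: Cambridge Univ. Press, 1999.

[20] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, no. 63, 2019.

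[21] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[22] B. Chazelle and J. Friedman, "A deterministic view of random sampling and its use in geometry," *Combinatorica*, vol. 10, pp. 229–249, 1990.
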